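\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}[Theorem]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\mathtt{T}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\lR}{\ell_{\mathrm{R}}}

\begin{document}
\title{Observer Design for Lipschitz Systems and Epidemic Processes Beyond the Riccati Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observers for epidemic models are often certified by an algebraic Riccati inequality, which may be infeasible when the Lipschitz constant is large. In this paper, that sufficient condition is replaced by an exact one. We consider constant-gain observers made of a linear filter and finitely many copies of the nonlinearity, a class that contains the observer of Niazi and Johansson. Some observer in this class converges exponentially, uniformly over all time-varying nonlinearities with a given Lipschitz constant, if and only if some norm decreases at the errors that the output does not reveal. The Riccati inequality is the case of an ellipsoidal norm, and the general criterion is equivalent to a hierarchy of linear matrix inequalities. For left-invertible plants whose nonlinearity has one component or one argument, we prove that a finite, positive Riccati limit is strictly exceeded unless detectability is already lost at that limit. For a scalar nonlinearity and a single nondegenerate pair of complex zeros in the closed right half-plane, the new limit is found in closed form. The results are illustrated on a staged SIS model.
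\end{abstract}

\section{Introduction}
Monitoring an epidemic requires estimates of compartments that cannot be measured. Observers provide such estimates from a model and the reported data. Their design is difficult because the infection term is nonlinear and its Lipschitz constant $\ell$ grows with the contact rate.

Niazi and Johansson \cite{nj22} proposed an observer with three gain matrices for this purpose. Their main theorem guarantees convergence if an algebraic Riccati inequality (ARI) holds. The later designs \cite{nj23,annabi,gokhale} also rest on quadratic Lyapunov functions. When such a criterion is infeasible, one does not learn whether the obstacle is the plant, the observer, or the Lyapunov function.

In this paper, we keep the gains constant and independent of the nonlinearity, but allow more observer states and several evaluations of the nonlinearity. We require exponential convergence, uniformly over all time-varying $\ell$-Lipschitz nonlinearities, and prove three results.
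\begin{enumerate}
\item Theorem~\ref{thm:main} gives a necessary and sufficient condition for the existence of such an observer, for arbitrary system matrices and any prescribed rate. The ARI of \cite{nj22} is its ellipsoidal case.
\item Theorem~\ref{thm:strict} treats left-invertible plants whose nonlinearity has one component or one argument. If the limit of the ARI is finite and positive, then the new criterion strictly exceeds it, unless no estimator of any kind can do so.
\item Theorem~\ref{thm:pair} gives the exact limit for a scalar nonlinearity when the zeros in the closed right half-plane form one complex pair with a nonreal interpolation value. This limit can be infinite while that of the ARI is finite.
\end{enumerate}
The cost is a larger observer, whose order we do not bound in advance.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $p$-norm, and $\jj$ for the imaginary unit. Gradients are rows. For a norm $V$, the one-sided derivative at $e$ in the direction $u$ is $V'(e;u)$. Sections~\ref{sec:mot} and~\ref{sec:prob} motivate and state the problem, and Section~\ref{sec:lit} reviews earlier designs. Section~\ref{sec:design} contains the results. Sections~\ref{sec:ex} and~\ref{sec:con} give an example and concluding remarks.

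\section{Motivation and Challenges}\label{sec:mot}

\subsection{Models of epidemic processes}
Compartmental and networked epidemic models can be written as \cite{nj22}
\begin{equation}\label{eq:sys}
\dot x=Ax+Gf(t,Hx),\qquad y=Cx
\end{equation}
with $x\in\R^{n_x}$, $y\in\R^{n_y}$, and $f:[0,\infty)\times\R^k\to\R^{n_f}$. We let $f$ depend on time because contact rates change with seasons and policies. For $\ell>0$, let $\mc F_\ell$ be the set of all $f$ that are measurable in $t$, have $f(\cdot,0)$ locally bounded, and satisfy
\[
\|f(t,v)-f(t,\hat v)\|\le\ell\|v-\hat v\|\quad\text{for all }t,v,\hat v.
\]
A mass action term is Lipschitz only on a bounded set, which may be taken compact and convex. Composing it with the projection onto that set gives a global extension with the same constant.

\subsection{Detectability and state estimation}
The plant is detectable if any two solutions with the same output converge to each other. Otherwise, no estimator converges from all initial states. The difference $e$ of two such solutions satisfies
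\[
\dot e=Ae+Gw,\quad Ce=0,\quad \|w\|\le\ell\|He\|.
\]
The design problem is therefore governed by the compact set
\begin{equation}\label{eq:Omega}
\begin{split}
\Omega_\ell=\{(e,Ae+Gw):\ &Ce=0,\ \|e\|=1,\\
&\|w\|\le\ell\|He\|\}.
\end{split}
\end{equation}

\subsection{Challenges in observer design}
An increment of $f$ can be written as $\Delta(t)He$ with $\|\Delta(t)\|\le\ell$. The slope $\Delta(t)$ depends on the unknown state, so the gains cannot be scheduled on it. Moreover, a decrease on $\Omega_\ell$ says nothing about errors with $Ce\ne0$. For a quadratic function, Finsler's lemma supplies a gain that takes care of these errors. For a general norm, a different construction is needed.

\section{Problem Statement}\label{sec:prob}
We consider observers of the form
\begin{equation}\label{eq:class}
\begin{aligned}
\dot z&=Fz+By+\textstyle\sum_{i=1}^{r}D_if(t,E_iz+K_iy)\\
\hat x&=Zz+Ly
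\end{aligned}
\end{equation}
where $z\in\R^{n_z}$, the integers $n_z$ and $r$ are arbitrary, and all matrices are constant. The observer \emph{tolerates $\ell$ at rate $\alpha>0$} if there is a constant $c$ such that
\begin{equation}\label{eq:tol}
\|x(t)-\hat x(t)\|\le c\,\ex^{-\alpha t}(\|x(0)\|+\|z(0)\|)
\end{equation}
for all $f\in\mc F_\ell$, all initial states, and all $t\ge0$. It \emph{tolerates $\ell$} if it does so at some positive rate.

Given $A,G,H,C$, we aim to decide whether such an observer exists and to construct it. We denote by $\ell^*$ the supremum of the constants tolerated by observers \eqref{eq:class}.

\section{Existing Observer Design Techniques}\label{sec:lit}
We recall the designs closest to ours and the ideas that we borrow.

\subsection{Luenberger-like and Arcak-Kokotovi\'c observers}
Riccati conditions for Lipschitz systems were developed in a line of work running from \cite{thau} to \cite{rajamani}. Arcak and Kokotovi\'c \cite{ak} placed an innovation term inside the nonlinearity. Multipliers \cite{ac}, vertex conditions \cite{zb}, and dynamic gains \cite{pertew} were introduced later. Recently, Annabi \cite{annabi} injected a reconstructed derivative of the output, and Gokhale et al.\ \cite{gokhale} eliminated the gain from a contraction inequality. All these criteria use quadratic certificates.

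\subsection{Niazi-Johansson observer}
With $N=I-LC$ and $M=NA-JC$, the observer of \cite{nj22,nj23} is
\begin{align*}
\dot z&=Mz+(ML+J)y+NGf(t,v)\\
v&=H\hat x+K(y-C\hat x),\qquad \hat x=z+Ly.
\end{align*}
It has the form \eqref{eq:class} with $n_z=n_x$ and $r=1$. By \cite[Theorem~1]{nj22}, it converges if some $P>0$ satisfies
\begin{equation}\label{eq:ari}
\begin{split}
M^\tr P+PM&+PNGG^\tr N^\tr P\\
&+\ell^2(H-KC)^\tr(H-KC)<0.
\end{split}
\end{equation}
We denote by $\lR$ the supremum of the $\ell$ for which \eqref{eq:ari} is feasible in $P,J,K,L$.

\subsection{Design using nonquadratic functions}
Norms are universal Lyapunov functions for linear differential inclusions \cite{mp}, and the circle criterion is known to be conservative for a fixed loop; see \cite{rump}. Here the comparison is made after the gains have been optimized. Decrease conditions along the kernel of the output appear in the Riemannian theory of \cite{sp}.

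The closest antecedent of Theorem~\ref{thm:main} is the work of Blanchini, Miani, and Mesquine \cite{bm,bmm}. They characterize observers for linear parameter-varying and switched systems by polyhedral norms and generalized Luenberger observers of higher order. We borrow this lifting. Their gains depend on the measured parameter, whose counterpart here is the unknown slope. We remove that dependence by giving each observer state its own copy of $f$.

Moving horizon estimation \cite{sm} works under a general detectability assumption. It solves optimization problems online and lies outside the class \eqref{eq:class}.

\section{Proposed Observer Design}\label{sec:design}
We propose the following member of the class \eqref{eq:class}:
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot z_i&=F_iz+B_iy+T_iGf(t,v_i),\quad i=1,\dots,n_z\\
v_i&=E_iz+K_iy\\
\hat x&=Zz+Ly.
\end{aligned}
\end{equation}
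Here $F_i,B_i,T_i$ are the rows of $F,B,T$, and
\begin{equation}\label{eq:match}
\begin{gathered}
FT+BC=TA,\qquad ZT+LC=I,\\
E_iT+K_iC=H.
\end{gathered}
\end{equation}
The error $\varepsilon=Tx-z$ satisfies $x-\hat x=Z\varepsilon$ and
\begin{equation}\label{eq:err}
\dot\varepsilon_i=F_i\varepsilon+T_iG[f(t,Hx)-f(t,Hx-E_i\varepsilon)].
\end{equation}
Thus $z_i$ estimates the single functional $T_ix$, using an estimate $v_i$ of $Hx$ chosen for that functional.

\subsection{Design criterion using an arbitrary norm}
We begin with a standard approximation argument.

\begin{Lemma}\label{lem:approx}
Let $\alpha\ge0$, and let $V$ be a norm with $V'(e;u)+\alpha V(e)<0$ on a compact set $\Omega$ of pairs $(e,u)$. Then the left side is bounded away from zero on $\Omega$. The inequality persists for all norms that are uniformly close enough to $V$ on the unit sphere. In particular, it holds for $\|Xe\|_{2d}$, for some integer matrix $X$ of full column rank and all large integers $d$.
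\end{Lemma}
\begin{IEEEproof}
Let norms $V_n$ tend to $V$ uniformly on the sphere, and let $(e_n,u_n)\to(e,u)$. For $h>0$, convexity gives
\[
V_n'(e_n;u_n)\le [V_n(e_n+hu_n)-V_n(e_n)]/h.
\]
Letting $n\to\infty$ and then $h\to0$ yields $\limsup V_n'(e_n;u_n)\le V'(e;u)$. The first two claims follow by compactness. For the last, approximate $V$ by $\|Xe\|_\infty$ with $X$ rational, clear the denominators, and use $\|\cdot\|_{2d}\to\|\cdot\|_\infty$.
\end{IEEEproof}

We may therefore always take $V$ strictly convex and smooth away from the origin.

\begin{Theorem}\label{thm:main}
For any $A,G,H,C$, any $\ell>0$, and any $\alpha\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a norm $V$ on $\R^{n_x}$ such that
\begin{equation}\label{eq:crit}
V'(e;u)<-\alpha V(e)\quad\text{for all }(e,u)\in\Omega_\ell.
\end{equation}
\item[(ii)] Some observer \eqref{eq:obs}, \eqref{eq:match} tolerates $\ell$ at a rate greater than $\alpha$.
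\item[(iii)] Some observer \eqref{eq:class} tolerates $\ell$ at a rate greater than $\alpha$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
If $\ker C=\{0\}$, all three statements hold, with $\hat x=Ly$. Assume $\ker C\neq\{0\}$. Clearly (ii) implies (iii).

\emph{(i) implies (ii).} Take $V$ smooth and strictly convex. Let $\mc S=\{e\in\ker C:V(e)=1\}$ and $p(e)=\nabla V(e)$. Maximizing over $w$ in \eqref{eq:crit}, we find $\alpha_0>\alpha$ with
\begin{equation}\label{eq:hj}
p(e)Ae+\ell\|p(e)G\|\,\|He\|\le-\alpha_0,\quad e\in\mc S.
\end{equation}
Fix $\alpha<\alpha_2<\alpha_1<\alpha_0$.

For $e\in\mc S$, let $\mc T_e\subset\R^k$ be a regular simplex circumscribed about the unit ball. If $He\ne0$, orient it so that $He$ is an outer normal of a facet. Then $\sigma^\tr He\le\|He\|$ for $\sigma\in\mc T_e$. The rows
\[
a(e,\sigma)=p(e)A+\ell\|p(e)G\|\sigma^\tr H,\quad\sigma\in\mc T_e
\]
are uniformly bounded, and $a(e,\sigma)e\le-\alpha_0$ by \eqref{eq:hj}.

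We claim that some $h\in(0,1/\alpha_1)$ satisfies
\begin{equation}\label{eq:euler}
[p(e)+ha(e,\sigma)]\tilde e\le1-h\alpha_1
\end{equation}
for all $e,\tilde e\in\mc S$ and $\sigma\in\mc T_e$. Indeed, there is $\delta>0$ such that $\|e-\tilde e\|<\delta$ implies $a(e,\sigma)\tilde e\le-\alpha_1$. For such pairs, \eqref{eq:euler} follows from $p(e)\tilde e\le1$. On the compact set of the other pairs, strict convexity keeps $p(e)\tilde e$ below a constant less than one. There \eqref{eq:euler} holds for small $h$.

By compactness, we can choose $e_1,\dots,e_{n_z}\in\mc S$ such that the matrix $T$ with rows $T_i=p(e_i)$ satisfies
\begin{equation}\label{eq:net}
\|Te\|_\infty\ge\frac{1-h\alpha_1}{1-h\alpha_2}V(e),\quad e\in\ker C.
\end{equation}
In particular, $T$ is injective on $\ker C$, so $ZT+LC=I$ has a solution.

Fix $i$ and a vertex $\sigma$ of $\mc T_{e_i}$. By \eqref{eq:euler} and \eqref{eq:net},
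\[
|[T_i+ha(e_i,\sigma)]e|\le(1-h\alpha_2)\|Te\|_\infty,\quad e\in\ker C.
\]
The Hahn-Banach theorem gives a row $m(\sigma)$ of $1$-norm at most $1-h\alpha_2$ such that $m(\sigma)T$ agrees with $T_i+ha(e_i,\sigma)$ on $\ker C$. Hence, for some row $n(\sigma)$,
\begin{equation}\label{eq:lp}
\begin{gathered}
T_i+ha(e_i,\sigma)=m(\sigma)T+n(\sigma)C,\\
\|m(\sigma)\|_1\le1-h\alpha_2.
\end{gathered}
\end{equation}
The vertices of a simplex are affinely independent. These rows therefore extend to affine maps
\[
m(\sigma)=m_i+\sigma^\tr X_i,\qquad n(\sigma)=n_i+\sigma^\tr Y_i.
\]
By convexity, \eqref{eq:lp} holds on the whole simplex, and so for all $\|\sigma\|\le1$.

Let $\mathbf 1_i$ be the $i$th unit row, let $c_i=h\ell\|T_iG\|$, and set
\[
F_i=\frac{m_i-\mathbf 1_i}{h},\quad B_i=\frac{n_i}{h},\quad E_i=\frac{X_i}{c_i},\quad K_i=\frac{Y_i}{c_i}.
\]
If $c_i=0$, use the same rows at all vertices, so that $X_i=0$, and take $E_i=HZ$ and $K_i=HL$. The constant and linear parts of \eqref{eq:lp} give \eqref{eq:match}. For every $f\in\mc F_\ell$, \eqref{eq:err} yields
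\begin{align*}
|\varepsilon_i+h\dot\varepsilon_i|&\le|m_i\varepsilon|+\|X_i\varepsilon\|\\
&=\max_{\|\sigma\|\le1}|m(\sigma)\varepsilon|\le(1-h\alpha_2)\|\varepsilon\|_\infty.
\end{align*}
Gr\"onwall's inequality for $\ex^{t/h}\varepsilon(t)$ gives $\|\varepsilon(t)\|_\infty\le\ex^{-\alpha_2t}\|\varepsilon(0)\|_\infty$, which proves (ii).

\emph{(iii) implies (i).} Let \eqref{eq:tol} hold at a rate $\alpha_0>\alpha$. For $f(t,v)=\Delta(t)v$, the plant and the observer form a linear system. Define
\[
\mc N(x_0,z_0)=\sup_{t\ge0,\ \Delta}\ex^{\alpha_0t}\|x(t)-\hat x(t)\|
\]
where $(x_0,z_0)$ is the initial state and $\Delta$ ranges over the measurable functions with $\|\Delta(t)\|\le\ell$. This is a finite seminorm. Concatenating slopes shows that $\mc N(x(h),z(h))\le\ex^{-\alpha_0h}\mc N(x_0,z_0)$.

Let $(e,u)\in\Omega_\ell$. Choose a constant $\Delta$ with $\|\Delta\|\le\ell$ and $u=(A+G\Delta H)e$, and start from $(e,0)$. Since $y(0)=0$, we have $\dot z(0)=0$. Thus $(x(h),z(h))=(e+hu,0)+O(h^2)$, and
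\[
\mc N(e+hu,0)\le(1-\alpha_0h)\mc N(e,0)+O(h^2).
\]
The function $V(x)=(\mc N(x,0)^2+\|Cx\|^2)^{1/2}$ is a norm because $\mc N(x,0)\ge\|x-LCx\|$. Since $\|C(e+hu)\|^2=O(h^2)$, it satisfies $V'(e;u)\le-\alpha_0V(e)$.
\end{IEEEproof}

Sufficiency covers, in particular, the time-invariant nonlinearities of \cite{nj22}. Necessity uses time-varying ones. From now on, we take $\alpha=0$ in \eqref{eq:crit}.

\begin{Corollary}\label{cor:ari}
The ARI \eqref{eq:ari} is feasible if and only if \eqref{eq:crit} holds for a norm whose square is a quadratic form. In that case, it is feasible with $K=0$ and $L=0$. In particular, $\lR\le\ell^*$.
\end{Corollary}
\begin{IEEEproof}
By \eqref{eq:ari} and Young's inequality,
\begin{equation}\label{eq:diss}
2e^\tr PN(Ae+Gw)<\|w\|^2-\ell^2\|He\|^2
\end{equation}
for all $w$ and all nonzero $e\in\ker C$. Since $Ne=e$ on $\ker C$, the norm given by $V(x)^2=x^\tr N^\tr PNx+\|Cx\|^2$ satisfies \eqref{eq:crit}.

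Conversely, let $V(e)^2=e^\tr Pe$ satisfy \eqref{eq:crit}. The S-procedure for one constraint \cite[Section~2.6]{boyd} gives $\lambda>0$ such that
\[
2e^\tr P(Ae+Gw)+\lambda(\ell^2\|He\|^2-\|w\|^2)
\]
is negative definite on $\ker C\times\R^{n_f}$. (If $H$ vanishes on $\ker C$, any large $\lambda$ works.) Rescale $P$ so that $\lambda=1$ and maximize over $w$. Then $A^\tr P+PA+PGG^\tr P+\ell^2H^\tr H$ is negative definite on $\ker C$. By Finsler's lemma, subtracting $2\rho C^\tr C$ with $\rho$ large makes it negative definite. This is \eqref{eq:ari} with $J=\rho P^{-1}C^\tr$, $K=0$, and $L=0$.
\end{IEEEproof}

The general criterion can also be formulated with linear matrix inequalities (LMIs). We use convex polynomial Lyapunov functions, as was done for difference inclusions in \cite{aj}. Let
\[
W_d(e)=\sum_{p\in\{-d,\dots,d\}^{1\times n_x}}c_p\,(pe)^{2d}.
\]

\begin{Corollary}\label{cor:lmi}
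Some observer \eqref{eq:class} tolerates $\ell$ if and only if, for some $d\ge1$, there are weights $c_p\ge1$, sums of squares $s_0,s_1$, a polynomial $r_0$, and a polynomial vector $r_1$ in $(e,w)$ such that
\begin{align*}
-\nabla W_d(e)(Ae+Gw)={}&1+s_0+s_1(\ell^2\|He\|^2-\|w\|^2)\\
&+r_0(1-\|e\|^2)+r_1^\tr Ce.
\end{align*}
For fixed degrees, this is an LMI feasibility problem.
\end{Corollary}
\begin{IEEEproof}
The identity implies \eqref{eq:crit} for $V=W_d^{1/(2d)}$. Conversely, take $X$ from Lemma~\ref{lem:approx} and a large $d$ that bounds its entries. Add a small positive multiple of every $(pe)^{2d}$ to $\|Xe\|_{2d}^{2d}$ and rescale. This gives weights $c_p\ge1$ with $-\nabla W_d(e)u>1$ on $\Omega_\ell$.

Putinar's theorem \cite{putinar} states that a polynomial positive on a set defined by polynomial constraints belongs to their quadratic module, provided that the module contains a constant minus the squared norm of the variables. Here it contains $1+\ell^2\|H\|^2-\|e\|^2-\|w\|^2$, so the identity follows.
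\end{IEEEproof}

Once $V$ is known and $h,T$ are chosen as above, the gains follow from the linear programs \eqref{eq:lp}.

\subsection{Design criterion using the zero dynamics}
Let $\mc V_0=\R^{n_x}$, $\mc V_1=\ker C$, and
\[
\mc V_{j+1}=\{e\in\mc V_j:Ae\in\mc V_j+\operatorname{im}G\},\quad j\ge1.
\]
This sequence becomes constant at a subspace $\mc V^*$. The plant is \emph{left-invertible} if $Gw\in\mc V^*$ implies $w=0$. Equivalently, $C(sI-A)^{-1}G$ has full column rank as a rational matrix \cite{tsh}.

In that case, each $e\in\mc V^*$ has a unique $w=\Phi e$ with $Se:=Ae+G\Phi e\in\mc V^*$. The eigenvalues of $S$ are the invariant zeros. Let $\mc E\subset\mc V^*$ be the real spectral subspace of the zeros with nonnegative real part, and let
\[
q_\ell(e)=\|\Phi e\|^2-\ell^2\|He\|^2.
\]

\begin{Lemma}\label{lem:zero}
For a left-invertible plant, some observer \eqref{eq:class} tolerates $\ell$ if and only if there is a norm $V$ on $\mc E$ such that
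\begin{equation}\label{eq:zcrit}
V'(e;Se)<0\quad\text{whenever }e\ne0,\ q_\ell(e)\le0.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Necessity follows by restricting \eqref{eq:crit} to $\mc E$. For sufficiency, write $e\in\mc V^*$ as $e_++e_-$, with $e_+\in\mc E$ and $e_-$ in the stable subspace of $S$. Take a norm on the latter with $V_-'(e_-;Se_-)\le-cV_-(e_-)$, $c>0$. On the compact set $\{\|e\|=1,\ q_\ell\le0\}$, the function $V'(e_+;Se_+)$ is bounded, upper semicontinuous, and negative where $e_-=0$. Hence $V(e_+)+\lambda V_-(e_-)$ satisfies \eqref{eq:zcrit} on $\mc V^*$ for large $\lambda$.

Let $\Omega^j=\Omega_\ell\cap(\mc V_{j+1}\times\mc V_j)$. For large $j$, we now have a norm on $\mc V_j$ with $V'<0$ on $\Omega^j$. For $j=0$, this property is \eqref{eq:crit}. It remains to pass from $j+1$ to $j$.

Let $V$ be such a norm on $\mc Y=\mc V_{j+1}$, smooth and strictly convex. We may assume $\mc Y\ne\{0\}$, since otherwise $\Omega^j$ is empty. Extend $p(e)=\nabla V(e)$ by zero on $\mc Y^\perp$. For a unit vector $e\in\mc Y$, the set $\mc U_e=\{u:(e,u)\in\Omega^j\}$ is compact and convex. It is disjoint from $\{u\in\mc Y:p(e)u\ge0\}$, because $u\in\mc U_e\cap\mc Y$ implies $(e,u)\in\Omega^{j+1}$.

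Separation gives a functional that is negative on $\mc U_e$ and restricts to a nonnegative multiple of $p(e)$ on $\mc Y$. After adding a small multiple of $p(e)$ and rescaling, it has the form $p(e)+\pi$ with $\pi|_{\mc Y}=0$. Since $\Omega^j$ is compact, the same $\pi$ works near $e$. The admissible $\pi$ form a convex set, so a partition of unity gives a continuous choice $\pi(e)$. Since $\Omega^j=-\Omega^j$, we may replace it by its odd part. Then
\[
\tilde V(x)=\max\Big\{\operatorname{dist}(x,\mc Y),\max_{e\in\mc Y,\,\|e\|=1}[p(e)+\pi(e)]x\Big\}
\]
is a norm on $\mc V_j$ that extends $V$. At a unit vector $x\in\mc Y$, strict convexity shows that the maximum is attained only at $e=x$. Thus $\tilde V'(e;u)=[p(e)+\pi(e)]u<0$ on $\Omega^j$.
\end{IEEEproof}

For a function $W$ on $\mc E$, write $\dot W(e)=\nabla W(e)Se$. Since $NSe=Se$, \eqref{eq:diss} shows that a solution of the ARI gives a positive definite quadratic form $Q$ with
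\begin{equation}\label{eq:pick}
\dot Q<q_\ell\quad\text{on }\mc E\setminus\{0\}.
\end{equation}
This is the only property of the ARI used below.

\begin{Theorem}\label{thm:strict}
Suppose that the plant is left-invertible, $\min\{n_f,k\}=1$, and $0<\lR<\infty$. Then exactly one of the following holds.
\begin{enumerate}
\item[(a)] Some nonzero $e\in\mc E$ satisfies $q_{\lR}(\ex^{St}e)=0$ for all $t$. In this case, \eqref{eq:sys} is undetectable for some $f\in\mc F_{\lR}$.
\item[(b)] $\ell^*>\lR$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Put $\ell=\lR$ and $q=q_\ell$. In case (a), $x(t)=\ex^{St}e$ satisfies $\Phi x=\Delta(t)Hx$ for a measurable $\Delta$ with $\|\Delta(t)\|\le\ell$. It solves \eqref{eq:sys} for $f(t,v)=\Delta(t)v$, has zero output, and does not tend to zero. The plant is therefore undetectable, and (b) fails.

Assume that (a) fails. If $\mc E=\{0\}$, Lemma~\ref{lem:zero} gives $\ell^*=\infty$, so let $\mc E\ne\{0\}$. Let $q^{(j)}$ be the $j$th derivative of $q$ along the flow, and let
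\[
\Sigma_j=\{e\in\mc E:q^{(0)}(e)=\dots=q^{(j)}(e)=0\}.
\]
The forms $q^{(j)}$ span a finite-dimensional space and the flow is analytic. Hence $\Sigma_j=\{0\}$ for large $j$. We shall correct a quadratic certificate by a function that decreases on $\Sigma_0$, while preserving convexity in the directions where the certificate degenerates.

\emph{Step 1: The degenerate directions.} Let $\ell_n\uparrow\ell$, and let $Q_n^0>0$ satisfy \eqref{eq:pick} for $\ell_n$. Set
\[
Q_n(e)=Q_n^0(\ex^{-S}e)+\int_{-1}^0q_{\ell_n}(\ex^{St}e)\,dt.
\]
Then $\dot Q_n\le q_{\ell_n}$. Integrating \eqref{eq:pick} over $[-1,s]$ gives
\begin{equation}\label{eq:low}
Q_n(e)+\int_0^sq_{\ell_n}(\ex^{St}e)\,dt\ge0,\quad s\ge-1.
\end{equation}
In particular, $Q_n\ge0$. Obtain $\bar Q_n\le Q_n$ by replacing every eigenvalue of $Q_n$ greater than one by one. Along a subsequence, $\bar Q_n\to\bar Q\ge0$. Let $\mc K=\ker\bar Q$.

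For $\xi\in\mc K$, let $\xi_n$ be its orthogonal projection on the eigenspaces of $Q_n$ with eigenvalues at most one. Then $Q_n(\xi_n)+\|\xi-\xi_n\|^2=\bar Q_n(\xi)\to0$. Applying \eqref{eq:low} to $\xi_n$ gives
\begin{equation}\label{eq:ker}
\int_0^sq(\ex^{St}\xi)\,dt\ge0,\quad \xi\in\mc K,\ s\ge-1.
\end{equation}

\emph{Step 2: The structure of $\mc K$.} Let $Oe=(\Phi e,\ell He)$ and $\langle(w,v),(\tilde w,\tilde v)\rangle=w^\tr\tilde w-v^\tr\tilde v$, so that $q(e)=\langle Oe,Oe\rangle$. Since $\min\{n_f,k\}=1$, the equality case of the Cauchy-Schwarz inequality shows that two mutually orthogonal null vectors of this form are parallel.

The \emph{order} of a nonzero $\xi\in\mc K$ is the least $i$ with $OS^i\xi\ne0$, and $OS^i\xi$ is its \emph{leading vector}. The order is finite because (a) fails. Let $\xi,\tilde\xi$ have orders $i,j$ and leading vectors $c,\tilde c$. Apply \eqref{eq:ker} to $\lambda\, i!\,s^{-i}\xi+\tilde\lambda\, j!\,s^{-j}\tilde\xi$, divide by $s$, and let $s\to0$ from both sides. We obtain
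\[
\int_0^1\langle\lambda t^ic+\tilde\lambda t^j\tilde c,\ \lambda t^ic+\tilde\lambda t^j\tilde c\rangle\,dt=0
\]
for all real $\lambda,\tilde\lambda$. Hence $\langle c,c\rangle=\langle c,\tilde c\rangle=0$. All leading vectors are therefore multiples of one null vector $c\ne0$. If $\mc K=\{0\}$, let $c$ be any nonzero null vector.

By elimination, $\mc K$ has a basis $(\xi^i)_{i\in\mc I}$ in which $\xi^i$ has order $i$ and leading vector $c$. The functional $b(e)=2\langle c,Oe\rangle$ vanishes on $\mc K$, and
\[
\mc L:=\Sigma_0\cap\ker b=\{e\in\mc E:Oe\in\R c\}
\]
is a subspace.

Write points of $\Pi=\{b=1\}$ as $e=\bar e+\sum_{i\in\mc I}\nu_i\xi^i$, with $\bar e$ in a fixed complement of $\mc K$. (If $b=0$, then $\Pi$ is empty and no correction is needed in Step~4.) The Leibniz formula
\[
q^{(j)}(e)=\sum_{l=0}^j\binom jl\langle OS^le,OS^{j-l}e\rangle
\]
shows that $q^{(j)}$ does not depend on $\nu_i$ for $i>j$. It also gives $\partial q^{(j)}/\partial\nu_j=b=1$ for $j\in\mc I$. Solving these triangular equations successively, we find polynomials $\gamma_i$ such that
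\begin{equation}\label{eq:graph}
\nu_i=\gamma_i(\bar e)\quad\text{on }\Sigma_j\cap\Pi,\quad i\in\mc I,\ i\le j.
\end{equation}

\emph{Step 3: A correction with little concavity.} Fix $j$, a smooth compactly supported $\theta\ge0$ on $\Pi$, and $\eta>0$. We construct an even function $U$, homogeneous of degree two, smooth on $\mc E\setminus\{0\}$, and zero near $\ker b\setminus\{0\}$, such that
\begin{equation}\label{eq:U}
\nabla_\nu^2U\ge-\eta I,\qquad \dot U=-\theta\,(q^{(j+1)})^2\ \text{ on }\Sigma_j\cap\Pi.
\end{equation}
Here $\nabla_\nu^2$ is the Hessian along $\mc K$ in the basis $(\xi^i)$, and the first inequality holds at every nonzero point.

Split $\nu=(\nu',\nu'')$ into the indices $i\le j$ and $i>j$. On $\Pi$, put
\[
u_1=-\theta\,q^{(j+1)}\,\delta\tanh(q^{(j)}/\delta).
\]
Since $q^{(j)}$ does not depend on $\nu''$, we have $\nabla^2_{\nu''}u_1\ge-\frac\eta4I$ for some small $\delta>0$. Fix this $\delta$. The other second derivatives are bounded, so some $\Lambda>0$ satisfies
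\[
\nabla_\nu^2u_1+\Lambda\operatorname{diag}(I,0)\ge-\tfrac\eta2I.
\]
Let $\varrho$ be the Euclidean norm of $(\nu_i-\gamma_i(\bar e))_{i\in\mc I,\,i\le j}$, and let $\varrho_0$ exceed $\varrho$ on the support of $\theta$. Choose a smooth nondecreasing $\psi$ on $[0,\infty)$ that equals $\Lambda\varrho^2/2$ on $[0,\varrho_0]$, satisfies $\psi''\ge-\eta/2$, and is eventually constant. This is done by letting $\psi'$ return slowly to zero.

Take smooth compactly supported $\theta_1,\theta_2$ with values in $[0,1]$, where $\theta_1(\bar e)=1$ on the support of $\theta$ and $\theta_2=1$ near zero. Put
\[
u_2=\theta_1(\bar e)\,\theta_2(\nu/R)\,\psi(\varrho).
\]
For large $R$, we have $\nabla_\nu^2u_2=\Lambda\operatorname{diag}(I,0)$ on the support of $\theta$. Everywhere, the eigenvalues of $\nabla_\nu^2\psi(\varrho)$ are among $\psi''$, $\psi'/\varrho$, and $0$. As $\psi$ and $\psi'$ are bounded, $\nabla^2_\nu u_2\ge-(\eta/2+O(1/R))I$. Thus $u=u_1+u_2$ has compact support and satisfies $\nabla_\nu^2u\ge-\eta I$ for large $R$.

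Define $U(e)=b(e)^2u(e/b(e))$, and $U=0$ on $\ker b$. Since $b$ vanishes on $\mc K$, the Hessian bound carries over. On $\Sigma_j\cap\Pi$, both $u_2$ and its gradient vanish by \eqref{eq:graph}. There $q^{(j)}=0$, so only the derivative of the hyperbolic tangent contributes to $\dot U$. This proves \eqref{eq:U}.

\emph{Step 4: Descending induction.} Consider even functions $W$, homogeneous of degree two and smooth away from zero, with $\nabla_\nu^2W>0$ at every nonzero point. By homogeneity, this positivity is uniform. Call such a function \emph{$j$-admissible} if $\dot W<0$ on $(\mc L\cup\Sigma_j)\setminus\{0\}$.

Since (a) fails, $\mc L$ contains no nonzero $S$-invariant subspace. Thus $S$ is observable through any matrix with kernel $\mc L$. A quadratic Lyapunov function of a Luenberger observer for this pair is $j$-admissible for large $j$.

Let $W$ be $(j+1)$-admissible, and let
\[
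\mc B=\{e\in\Sigma_j\cap\Pi:\dot W(e)\ge0\}.
\]
This set is compact. Otherwise, normalizing an unbounded sequence would give a unit vector of $\mc L$ with $\dot W\ge0$. It does not meet $\Sigma_{j+1}$, so $q^{(j+1)}\ne0$ on $\mc B$. Choose $\lambda>0$ with $\dot W<\lambda(q^{(j+1)})^2$ on $\mc B$, and choose $\theta=1$ on $\mc B$. By \eqref{eq:U}, the function $W+\lambda U$ is $j$-admissible when $\eta$ is small. After finitely many steps, we obtain a $0$-admissible $W$.

\emph{Step 5: The norm.} The Hessian of $W$ is bounded and uniformly positive on $\ker\bar Q$. Hence $\bar Q+\epsilon W$ has a uniformly positive definite Hessian for each small $\epsilon>0$. On the compact set $\{\|e\|=1,\ q\le0\}$, we also have $q+\epsilon\dot W<0$ for small $\epsilon>0$, because $\dot W<0$ where $q=0$. Fix such an $\epsilon$.

Recall that $Q_n\ge\bar Q_n\to\bar Q$ and $\dot Q_n\le q_{\ell_n}\to q$. For large $n$, the function $Q_n+\epsilon W$ therefore has a positive definite Hessian away from zero, and a negative derivative on that compact set. It is even and homogeneous of degree two, so its square root is a norm satisfying \eqref{eq:zcrit}. By compactness, \eqref{eq:zcrit} persists for slightly larger $\ell$. Lemma~\ref{lem:zero} gives (b).
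\end{IEEEproof}

If $n_f=k=1$, then $q_\ell=(\Phi e+\ell He)(\Phi e-\ell He)$. By analyticity, case (a) then says precisely that one of the two pairs $(A\pm\lR GH,C)$ is undetectable.

\subsection{Design criterion for one pair of complex zeros}
The size of the improvement can be computed when $\mc E$ is a plane on which the flow rotates. For $\kappa\ge0$, define
\[
g_\kappa(t)=\ex^{\kappa t}(\kappa\sin t-\cos t).
\]
Its derivative is $(1+\kappa^2)\ex^{\kappa t}\sin t$. Thus $g_\kappa$ decreases from $\ex^{-\kappa\pi}$ to $-1$ on $[-\pi,0]$, and increases from $-1$ to $\ex^{\kappa\pi}$ on $[0,\pi]$.

\begin{Theorem}\label{thm:pair}
Let $n_f=k=1$, let the plant be left-invertible, and let $(A,C)$ be detectable. Suppose that the only zeros with nonnegative real part are a simple pair $\mu\pm\jj\omega$, $\omega>0$. Let $Se_0=(\mu+\jj\omega)e_0$ with $\Phi e_0=1$, and suppose that the interpolation value $\tau=He_0$ is not real. Put $\kappa=\mu/\omega$, and define $\varphi\in(0,\pi)$ by
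\[
\cot\varphi=\frac{1-\ell^2|\tau|^2}{2\ell\,|\operatorname{Im}\tau|}.
\]
Then some observer \eqref{eq:class} tolerates $\ell$ if and only if $g_\kappa(\varphi)<1$. The ARI \eqref{eq:ari} is feasible only if $g_\kappa(\varphi)<0$.
\end{Theorem}
\begin{IEEEproof}
The normalization $\Phi e_0=1$ is possible by detectability of $(A,C)$. Identify $\mc E$ with $\mathbb C$ through $e=\operatorname{Re}(\zeta e_0)$, and rescale time so that the flow is multiplication by $\ex^{(\kappa+\jj)t}$. We have
\[
q_\ell=\operatorname{Re}[(1+\ell\tau)\zeta]\,\operatorname{Re}[(1-\ell\tau)\zeta]
\]
and $\varphi$ is the angle between $1+\ell\tau$ and $1-\ell\tau$. After a rotation of $\zeta$, the form $q_\ell$ is a positive multiple of
\begin{equation}\label{eq:sector}
|\zeta|^2[\cos\varphi-\cos(2\arg\zeta-\varphi)].
\end{equation}
Hence $q_\ell\le0$ exactly on the sector $0\le\arg\zeta\le\varphi$ and its opposite. We apply Lemma~\ref{lem:zero}.

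Suppose that $V$ satisfies \eqref{eq:zcrit}, with $V(1)=1$. Then $V$ strictly decreases along $\Gamma(t)=\ex^{(\kappa+\jj)t}$, $0\le t\le\varphi$. A subgradient $p$ of $V$ at $1$ satisfies $p\Gamma(t)=\ex^{\kappa t}(\cos t-c\sin t)$ for some $c$, and $\kappa-c\le V'(1;\kappa+\jj)<0$. Therefore
\[
g_\kappa(\varphi)<-p\Gamma(\varphi)\le V(\Gamma(\varphi))<1.
\]

Conversely, let $g_\kappa(\varphi)<1$. Choose $\tilde\kappa>\kappa$ and $\tilde\varphi\in(\varphi,\pi)$ with $g_{\tilde\kappa}(\tilde\varphi)<1$. Then $|g_{\tilde\kappa}|\le1$ on $[-\tilde\varphi,\tilde\varphi]$. Let $\mc J$ be a closed interval of length $\tilde\varphi$ whose interior contains $[0,\varphi]$. Let $V$ be the norm whose unit ball is the convex hull of the arcs $\pm\tilde\Gamma(t)$, where $\tilde\Gamma(t)=\ex^{(\tilde\kappa+\jj)t}$ and $t\in\mc J$.

For $t_0\in\mc J$, there is a real linear functional $p$ with $p\tilde\Gamma(t)=-g_{\tilde\kappa}(t-t_0)$. It equals one at $\tilde\Gamma(t_0)$ and is at most one on the ball. Thus the whole arc lies on the boundary, and $V(\zeta)=|\zeta|\ex^{-\tilde\kappa\arg\zeta}$ for $\arg\zeta\in\mc J$. On the sector, the derivative of $V$ along the flow is $(\kappa-\tilde\kappa)V<0$, which proves \eqref{eq:zcrit}.

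Finally, let the ARI be feasible. If $\kappa>0$, then \eqref{eq:pick} shows that $q_\ell$ has a positive integral over $(-\infty,0]$ along every nonzero trajectory. Using \eqref{eq:sector} and minimizing over the phase gives
\[
\frac{\cos\varphi}{2\kappa}>\frac{1}{2\sqrt{1+\kappa^2}}.
\]
If $\kappa=0$, integration over one period gives $\cos\varphi>0$. In both cases $\cot\varphi>\kappa$, that is, $g_\kappa(\varphi)<0$.
\end{IEEEproof}

The angle $\varphi$ increases from $0$ to $\pi$ as $\ell$ increases from $0$ to $\infty$. For $\mu>0$, the limit $\ell^*$ is therefore the unique solution of $g_\kappa(\varphi)=1$. For $\mu=0$, we have $\ell^*=\infty$, whereas $\lR\le1/|\tau|$.

\section{Application to an Epidemic Model}\label{sec:ex}
Consider an SIS model with four infectious stages of unit mean duration,
\begin{align*}
\dot x_1&=-x_1+\beta(t)\,\mathtt I\,(1-\mathtt I)\\
\dot x_i&=x_{i-1}-x_i,\qquad i=2,3,4
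\end{align*}
where $\mathtt I=x_1+\dots+x_4$ is the infected proportion and $\beta(t)\ge0$ is a known contact rate. The nonlinearity has the Lipschitz constant $\ell=\sup_t\beta(t)$ on $[0,1]$. Suppose that cases are reported on leaving the first and the last stage, and that only the total is recorded. After scaling, the output is $y=x_1+\rho^3x_4$, where $\rho^3$ is the ratio of the two reporting rates. Then
\[
C(sI-A)^{-1}G=\frac{(s+1)^3+\rho^3}{(s+1)^4}.
\]
The zeros are $-1-\rho$ and $-1+\rho\,\ex^{\pm\jj\pi/3}$, and $\tau=\sum_{i=1}^4(\rho\,\ex^{\jj\pi/3})^{-i}$. Evaluating the conditions of Theorem~\ref{thm:pair} gives
\[
\begin{array}{c|c|c|c|c}
\rho&\kappa&\tau&\lR&\ell^*\\ \hline
2&0&\frac{-1-11\sqrt3\,\jj}{32}&<1.68&\infty\\[3pt]
3&\frac1{3\sqrt3}&\frac{11-35\sqrt3\,\jj}{162}&<2.18&\approx4.53
\end{array}
\]
For $\rho=3$, the admissible peak value of the basic reproduction number $4\beta$ rises from less than $8.8$ to about $18.1$. No observer \eqref{eq:class} designed for the whole class $\mc F_\ell$ can go further. For $\rho=2$, an observer \eqref{eq:obs} exists for every bound on the contact rate.

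\section{Conclusion}\label{sec:con}
We characterized the existence of constant-gain observers, built from a linear filter and copies of the nonlinearity, that converge exponentially and uniformly over a time-varying Lipschitz class. The Riccati inequality of \cite{nj22} is the ellipsoidal case of the criterion. For left-invertible plants with one nonlinear component or one nonlinear argument, a finite, positive Riccati limit is optimal only when detectability fails at that limit. The proofs give no bound on the observer order or on the degrees in the LMI hierarchy. Such bounds, and the extension of Theorem~\ref{thm:strict} to general multivariable nonlinearities, remain open.

\end{document}
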